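# Model-Free Attacks Subject to Detection Constraints Against Linear Cyber-Physical Systems: A $\log R\,\log\log R$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who knows a linear Gaussian cyber-physical system (CPS) exactly can often move it to a distant target without biasing its $\chi^2$ detector. We ask how much time this knowledge saves. The attacker must displace a measurable variable by a distance $R$ and hold it there. With probability tending to one, the bias energy in every detector window of length $W$ must stay below $\delta$. For a fixed CPS of order $n$ and any target that an informed attacker can hold with zero bias and eventually constant inputs, we give a model-free attack that succeeds in $(4P/\delta+o(1))\log R\log\log R$ steps as $R\to\infty$. Here $P\ge\max\{W,2n+1\}$, and no controller pole may be a $P$th root of unity. Conversely, suppose that part of the attacker's input matrix is unknown and that every finite zero-bias attack is sensitive to it. Then every adaptive attack needs $(4W/\delta-o(1))\log R\log\log R$ steps. Under these conditions with $P=W$, having no model therefore costs the same, to first order, as missing a single gain. We also find the exact constant for all windows, including $W=1$, in two classes of systems.

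## I. Introduction

The most damaging integrity attacks on cyber-physical systems (CPS) rely on cancellation. The attacker injects large signals whose effects on the measurements sum to zero [2], [3]. Chen, Kar, and Moura [1] studied how an attacker should steer a noisy CPS to a target under a hard bound on the bias in its $\chi^2$ detector. They assumed an exact model and left imperfect knowledge for future work.

That assumption is demanding. An attack of amplitude $R$, measured in units of the noise, must cancel to relative accuracy $1/R$. Probing at a bounded amplitude for $N$ steps gives accuracy of order $N^{-1/2}$, which suggests that an uninformed attacker needs about $R^2$ steps. Several defenses deliberately invalidate the attacker's model, for instance by altering the input matrix [4], [5]. Their value depends on how quickly the attacker can recover.

Earlier work treats parts of this question. References [6] and [7] study an attacker who observes a fully measured plant and then imitates it. Reference [7] lists partial observation, unknown actuation gains, and interleaving of learning and attack as open directions. The robust zero-dynamics attack of [8] tolerates model error, but it makes the state diverge instead of holding a target. Closest to our work, Mattos et al. observe that a better model allows larger masked probes. Reference [9] develops this idea for noise-free plants, supports the stealth of its main learning phase numerically, and leaves noise and $\chi^2$ detectors open. Reference [10] tests a cascade of growing probes on hardware. These works do not determine the time needed to reach a target in noise.

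We determine this time asymptotically in the model of [1], allowing any detector window $W$. There are three results.

1. Under a mild condition on the controller poles, an attacker who knows only a bound on the system order reaches every *holdable* target in $O(\log R\log\log R)$ steps (Theorem 1). These are all the targets that a fully informed attacker can reach and hold in $R^{o(1)}$ steps with inputs of size $R^{1+o(1)}$ (Proposition 1).
2. Suppose there are $p$ sensors and every finite zero-bias attack depends on at least $k\ge1$ unknown parameters of the input matrix. Then every strategy needs
$$\Big(\frac4\delta\max\Big\{W,\frac kp\Big\}-o(1)\Big)\log R\,\log\log R$$
steps (Theorem 2).
3. The constants agree for plants with left-invertible actuator channels when $W\ge2n+1$, and for all $W$ in two classes of plants (Theorem 3). In these cases we also obtain the leading term of the optimal quadratic cost.

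The attack refines an estimate while amplifying its error, as in Schalkwijk–Kailath coding [11] and its control interpretation [12]. Its update rule is a form of iterative learning control [13]. The lower bound tracks a Gaussian posterior, as is common in safe exploration [14], but faces two further difficulties. Constraint violations are hidden from the attacker and strongly correlated in time. Also, the attacker chooses adaptively which parameters to learn. We handle the first with a sparse sequence of auxiliary measurements, and the second with an inequality in the spirit of Turán's lemma [15].

Section II gives the model, and Section III characterizes the holdable targets. Section IV constructs the attack, and Section V proves the lower bound. Section VI gives the exact constants, and Section VII concludes.

## II. Background

### A. Notation

Logarithms are natural, and
$$\lambda=\log R,\qquad \Lambda=\log\log R .$$
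All limits are as $R\to\infty$ with the CPS, the target direction, and the detector fixed. Constants in $O(\cdot)$ do not depend on $R$ or on time. "With high probability" means with probability tending to one.

The delay operator is $\sigma$, so $(\sigma\eta)_t=\eta_{t-1}$. A rational matrix in $\sigma$ is *stable* if it has no pole in $|\sigma|\le1$. Its coefficients then decay geometrically. We write $M^\dagger$ for the pseudoinverse and $Q(\cdot)$ for the standard Gaussian tail.

### B. System Model

As in [1], the plant is
$$x_{t+1}=Ax_t+Bu_t+\Gamma e_t+w_t,\qquad y_t=Cx_t+\Psi e_t+v_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^p$, and attack $e_t\in\mathbb R^s$. The noises are independent white Gaussian sequences with zero mean and positive definite covariances. The pair $(A,C)$ is observable and $(A,B)$ is controllable.

The CPS has run since $t=-\infty$ with a steady-state Kalman filter of gain $K$ and the feedback $u_t=L\hat x_t$. The matrices $F=A-AKC$ and $A_c=A+BL$ have spectral radius less than one. Let $\Sigma$ be the nominal innovation covariance and put
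$$\nu_t=\Sigma^{-1/2}(y_t-C\hat x_{t|t-1}).$$

A superscript $0$ denotes a signal under the same noise and no attack. The vectors $\nu^0_t$ are i.i.d. $\mathcal N(0,I_p)$. The attack starts at $t=0$. Subtracting the two estimation error recursions shows that the *bias* $\epsilon_t=\nu_t-\nu_t^0$ satisfies
$$d_{t+1}=Fd_t+(\Gamma-AK\Psi)e_t,\qquad \epsilon_t=\Sigma^{-1/2}(Cd_t+\Psi e_t),\qquad d_0=0. \tag{2}$$
Thus $\epsilon=Ge$, and the filter equations give $y=T\nu$, where
$$\begin{aligned}
G(\sigma)&=\Sigma^{-1/2}\big[\Psi+\sigma C(I-\sigma F)^{-1}(\Gamma-AK\Psi)\big],\\
T(\sigma)&=\big[I+\sigma C(I-\sigma A_c)^{-1}A_cK\big]\Sigma^{1/2}.
\end{aligned} \tag{3}$$
Both matrices are stable.

The detector compares $g_t=\sum_{i=t-W+1}^t\|\nu_i\|^2$ with a threshold. For a fixed $\delta>0$, the detection constraint is
$$\sum_{i=t-W+1}^{t}\|\epsilon_i\|^2\le\delta\qquad\text{for all }t\ge0. \tag{4}$$
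It implies $\sqrt{g_t}\le\sqrt{g_t^0}+\sqrt\delta$. For $W=1$ it is the constraint of [1].

### C. Attacker Model

The attacker reads the unaltered output $\tilde y_t=Cx_t+v_t$ before choosing $e_t$, and reads $y_t$ afterward. Strategies may be nonlinear and randomized. The attacker wants to control
$$\zeta_t=S_1C(x_t-x_t^0)+S_2e_t,$$
where $S_1$ and $S_2$ are known matrices. For $C=S_1=I$ and $S_2=0$, this is the displacement of the whole state. By (2) and the filter equations, $\zeta=Ze$ for a stable $Z(\sigma)$ that is affine in $\Gamma$. The target is $Rh$, with $\|h\|=1$.

A family of strategies indexed by $R$ *hijacks* the CPS in time $N=N(R)$ if, with high probability, (4) holds and
$$\sup_{t\ge N}\|\zeta_t-Rh\|=o(R). \tag{5}$$
All probing counts toward $N$ and is subject to (4).

### D. Problem Statement

We ask which targets admit a fast hijack, how quickly they can be reached without a model, and whether partial knowledge of the model allows a faster attack.

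## III. Holdable Targets

A *pulse* is a vector polynomial $\varphi(\sigma)\in\mathbb R^s[\sigma]$, identified with its finite sequence of coefficients. To *launch* $\varphi$ at time $t$ is to add $\sigma^t\varphi$ to the attack sequence. A pulse is *silent* if $G\varphi=0$.

A silent pulse *holds* $h$ if $Z(1)\varphi(1)=h$, and we then call $h$ *holdable*. Equivalently, some eventually constant attack has zero bias and makes $\zeta_t\to h$. An informed attacker launches $R\varphi$ at every step and satisfies (5) for any $N\to\infty$.

Fix a period $P$ and a finite-dimensional space $\mathcal V$ of pulses. We say that $P$ *identifies* $\mathcal V$ if every $\varphi\in\mathcal V$ for which $G\varphi$ vanishes at all $P$th roots of unity is silent.

Put $\bar n=n$ if $\Psi\ne0$, and $\bar n=n-1$ if $\Psi=0$. The first lemma is a variant of standard degree bounds for polynomial null spaces [16]. All lemmas are proved in the appendix.

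**Lemma 1.** *Let $P\ge2\bar n+1$, and let $\mathcal V_P$ be the space of pulses of degree at most $\lfloor(P-1)/2\rfloor$. Then $P$ identifies $\mathcal V_P$, and every holdable target is held by a silent pulse in $\mathcal V_P$.*

The second lemma says that an approximate solution of a scalar recursion cannot grow rapidly from zero and then stop growing.

**Lemma 2.** *Fix an integer $D\ge0$ and $\beta\in(0,1)$. There is $c>0$ such that the following holds for all large $N$. Let $f$ be a polynomial of degree at most $D$ whose largest coefficient has modulus one. Let $\xi$ be a scalar signal that vanishes for $t<0$, and let $0<a\le M$. If*
$$|(f\xi)_t|\le a\ \text{ for }t<(1+\beta)N,\qquad |\xi_t|\le M\ \text{ for }N\le t<(1+\beta)N,$$
*then $|\xi_t|\le(6N)^DM(a/M)^c$ for all $t\le N$.*

It follows that holdability is necessary for a fast hijack, even with an exact model.

**Proposition 1.** *Suppose that, along a sequence $R\to\infty$, there are attack sequences satisfying (4) and (5) with $N\le R^{o(1)}$ and $\sup_t\|e_t\|\le R^{1+o(1)}$. Then $h$ is holdable.*

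*Proof.* The quotient of $\mathbb R^s[\sigma]$ by the module of silent pulses is torsion-free, hence free. So there is a polynomial projector $E(\sigma)$ onto that module. The rows of $I-E$ annihilate the rational null space of $G$. Hence $f(I-E)=HG$ for a nonzero scalar polynomial $f$ and a polynomial matrix $H$.

Suppose that $h$ is not holdable. Choose $b$ with $b^TZ(1)E(1)=0$ and $b^Th=1$. Then $b^TZE=(1-\sigma)Y$ with $Y$ stable, so
$$b^T\zeta=\xi+(1-\sigma)Ye,\qquad \xi=b^TZ(I-E)e.$$
Here $f\xi=b^TZH\epsilon=O(1)$ and $|\xi_t|\le R^{1+o(1)}$.

Choose $N_1=R^{o(1)}$ with $1+N+\sup_t\|e_t\|/R=o(N_1)$. Lemma 2 gives $\xi_t=o(R)$ uniformly for $t\le N_1$. The other term telescopes, so $b^T\zeta_t$ has average $o(R)$ over $N\le t\le N_1$. This contradicts (5). ∎

## IV. Attacks Without a Model

Divide time into blocks of length $P$, and write $\eta^{[i]}=(\eta_{iP},\dots,\eta_{iP+P-1})$. For $\varphi\in\mathcal V$, define
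$$\mathcal G_l\varphi=(G\varphi)^{[l]},\qquad \mathcal G=\sum_{l\ge0}\mathcal G_l,\qquad \mathcal D\varphi=Z(1)\varphi(1).$$
Thus $\mathcal G\varphi$ is one period of the steady-state bias when $\varphi$ is launched at the start of every block. Its discrete Fourier transform lists the values of $G\varphi$ at the $P$th roots of unity. If $P$ identifies $\mathcal V$, then $\ker\mathcal G\subseteq\ker\mathcal G_l$, and so
$$\mathcal G_l=\mathcal G_l\mathcal G^\dagger\mathcal G. \tag{6}$$

Similarly, write $y^{[i]}=\sum_{l\ge0}\mathcal T_l\nu^{[i-l]}$ and $\mathcal T=\sum_l\mathcal T_l$.

**Assumption 1.** Either no eigenvalue of the controller's state matrix $A_c(I-KC)$ is a $P$th root of unity, or the attacker can compute $\nu_t$. In the second case, replace $y$ by $\nu$ and $T$ by $I$ in this section and its proofs.

By (3), $\det T$ is a nonzero multiple of $\det(I-\sigma A_c(I-KC))/\det(I-\sigma A_c)$. Assumption 1 therefore makes $\mathcal T$ invertible.

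**Theorem 1 (Attack by Gradual Amplification).** *Let $P\ge W$ satisfy Assumption 1. Suppose that $P$ identifies $\mathcal V$ and that a silent pulse in $\mathcal V$ holds $h$. Then Algorithm 1 hijacks the CPS in time*
$$\Big(\frac{4P}{\delta}+o(1)\Big)\log R\,\log\log R .$$
*In particular, this holds for every holdable $h$ when $P\ge\max\{W,2\bar n+1\}$ satisfies Assumption 1 and $\mathcal V=\mathcal V_P$.*

The algorithm uses only $R,h,S_1,S_2,\delta,P,\mathcal V$ and its observations. With $\mathcal V=\mathcal V_P$ and the first case of Assumption 1, it needs no system matrix, noise covariance, or gain. Its parameters are
$$\gamma=\Lambda^{-1/4},\qquad \ell=\Big\lceil\frac{4(1+\gamma^{1/4})\gamma\Lambda}{\delta}\Big\rceil,\qquad a_j=\lambda^{1/10}(1+\gamma)^j,$$
and $m$ is the first index with $a_m\ge R\Lambda$.

> **Algorithm 1: Attack by Gradual Amplification**
>
> 1. Obtain an initial pulse $\varphi_0$ and a matrix $\hat{\mathcal K}$ by the procedure of Lemma 3.
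> 2. For $j=0,\dots,m-1$, run an *epoch* of $\ell$ blocks, launching $a_j\varphi_j$ at the start of each block. Let $\bar y_j$ be the average of these $\ell$ blocks of $y$, and set
> $$\varphi_{j+1}=\varphi_j-\frac{2\gamma}{a_j}\hat{\mathcal K}\bar y_j.$$
> 3. At the start of the $i$th of the next $\ell$ blocks, launch $(1-i/\ell)a_m\varphi_m$.
> 4. From then on, launch $R\varphi_m$ at every time step.

The proof needs two lemmas, both under the hypotheses of Theorem 1.

**Lemma 3.** *There is a fixed silent pulse $\varphi^*\in\mathcal V$ that holds $h$, and a procedure of duration $O(\lambda)$ that returns $\varphi_0\in\mathcal V$ and $\hat{\mathcal K}$ such that, with high probability,*
$$\|\varphi_0-\varphi^*\|\le\lambda^{-1/5},\qquad \|\hat{\mathcal K}-\mathcal G^\dagger\mathcal T^{-1}\|\le\lambda^{-1/5}.$$
*The procedure uses inputs of size $O(\lambda^{-1/4})$, and so contributes $O(\lambda^{-1/4})$ to the bias at all times.*

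**Lemma 4.** *Launch $\psi_i\in\mathcal V$ at the start of block $i$, with $\psi_i=0$ for $i<0$, and put $U_i=\mathcal G\psi_i$. On any window of at most $P$ steps ending in block $i$, the resulting bias has Euclidean norm at most*
$$\|U_i\|+O\Big(\max_{l\le i}\|U_l-U_{l-1}\|\Big).$$

*Proof (Theorem 1).* We first specify an event on the noise and then argue deterministically.

*The noise event.* For any signal $\eta$, let a bar denote its average over $\ell$ given consecutive blocks. Delaying $\eta$ by $l$ blocks changes this average by at most $2l$ terms of weight $1/\ell$. Hence
$$\overline{T\eta}-\mathcal T\bar\eta=\frac1\ell\sum_i C_i\eta^{[i]},\qquad \sum_i\|C_i\|\le2\sum_l l\|\mathcal T_l\|=O(1). \tag{7}$$

Let $n_j$ be the average of the blocks of $\nu^0$ in epoch $j$. These vectors are independent and $\mathcal N(0,I/\ell)$. Let $r_j$ be the left side of (7) for $\eta=\nu^0$ in that epoch. It is centered Gaussian with covariance $O(\ell^{-2})$.

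With the orthogonal projector $\Pi=\mathcal G\mathcal G^\dagger$, define
$$\tilde b_0=0,\qquad \tilde b_{j+1}=(1+\gamma)\big[(1-2\gamma)\tilde b_j-2\gamma\Pi n_j\big]. \tag{8}$$
For large $R$ we have $0<(1+\gamma)(1-2\gamma)\le1-\gamma$. So $\tilde b_j$ is centered Gaussian with covariance at most $vI$, where
$$v=\frac{4\gamma^2(1+\gamma)^2}{\ell(2\gamma-\gamma^2)}\le\frac{\delta(1+O(\gamma))}{2\Lambda(1+\gamma^{1/4})}.$$

We have $m=(1+o(1))\lambda/\gamma$, and
$$\mathbb P\big(\chi^2_{pP}>2(1+\gamma)\Lambda\big)=O\big(\Lambda^{pP/2}\lambda^{-1}e^{-\Lambda^{3/4}}\big)=o(1/m).$$
A union bound now shows that, with high probability, for all $j$,
$$\|\tilde b_j\|^2\le\frac{\delta(1+O(\gamma))}{1+\gamma^{1/4}},\qquad \|n_j\|=O(\gamma^{-1/2}),\qquad \|r_j\|=O(\sqrt\Lambda/\ell)=O(\gamma). \tag{9}$$
Assume (9) and the conclusions of Lemma 3 from now on.

*The periodic bias.* Put $b_j=a_j\mathcal G\varphi_j$. We claim that, for large $R$,
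$$\|b_j\|\le\sqrt\delta\,(1-\gamma^{1/4}/3),\qquad 0\le j\le m. \tag{10}$$
Since $\mathcal G\varphi^*=0$, we have $\|b_0\|=O(\lambda^{-1/10})$.

Suppose that (10) holds up to index $j$. By (6), the bias is $O(1)$ through epoch $j$. Within that epoch its blocks approach $b_j$ geometrically, so their average is $b_j+O(1/\ell)$. Applying (7) to $\nu=\epsilon+\nu^0$ gives
$$\bar y_j=\mathcal T(b_j+n_j)+O(\gamma).$$
In particular, $\|\bar y_j\|=O(\gamma^{-1/2})$. Using Lemma 3 and $\Pi b_j=b_j$, the update rule gives
$$b_{j+1}=(1+\gamma)\big[(1-2\gamma)b_j-2\gamma\Pi n_j\big]+O(\gamma^2). \tag{11}$$
The same relation holds at all earlier indices with the same constant. Subtracting (8) and summing a geometric series gives $\|b_{j+1}-\tilde b_{j+1}\|=O(\gamma)$. With (9), this proves (10) at index $j+1$.

*The detection constraint.* By (9) and (11), $\|b_{j+1}-b_j\|=O(\sqrt\gamma)$. In Steps 2 and 3, the vectors $U_i$ of Lemma 4 therefore obey the bound (10) and change by $O(\sqrt\gamma)$ between blocks. This includes the initial change from zero.

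By (6), the contribution of Step 4 to the bias at any time is at most
$$R\sum_t\|(G\varphi_m)_t\|=O(R\|\mathcal G\varphi_m\|)=O(R/a_m)=O(1/\Lambda).$$
Adding the contributions of all four steps, the norm of the bias on every window is at most
$$\sqrt\delta\,(1-\gamma^{1/4}/3)+O\big(\sqrt\gamma+1/\Lambda+\lambda^{-1/4}\big)\le\sqrt\delta$$
for large $R$. This is (4).

*The target.* The total change of the pulse is
$$\|\varphi_m-\varphi_0\|=O\Big(\sum_j\frac{\gamma^{1/2}}{a_j}\Big)=O(\gamma^{-1/2}\lambda^{-1/10})=o(1).$$
Thus $\mathcal D\varphi_m=h+o(1)$. All inputs are $O(R\Lambda)$ and $Z$ is stable. Hence $\zeta_t=Rh+o(R)$ uniformly once Step 4 has run for $\Lambda$ steps. The elapsed time is
$$O(\lambda)+(m+1)\ell P+\lceil\Lambda\rceil=(4P/\delta+o(1))\lambda\Lambda .$$
The last assertion of the theorem follows from Lemma 1. ∎

## V. Limits on All Attack Strategies

We now give the attacker the entire output history before $t=0$ and the entire model, except for a parameter $\theta\in\mathbb R^q$ in
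$$\Gamma_\theta=\Gamma_0+\sum_{i=1}^q\theta_i\Gamma_i .$$
By (3), $G_\theta=G_0+\sum_i\theta_iG_i$, where $G_i=\sigma\Sigma^{-1/2}C(I-\sigma F)^{-1}\Gamma_i$ for $i\ge1$.

Assume that $G_0$ has a nonzero silent pulse, and define the *sensitivity index*
$$k=\min_{\varphi\ne0,\ G_0\varphi=0}\ \dim_{\mathbb R}\operatorname{span}\{G_1\varphi,\dots,G_q\varphi\}. \tag{12}$$
This is the least number of linear conditions on $\theta$ that keep such a pulse silent. If $k=0$, some pulse is silent for every $\theta$ and can be used without learning.

**Theorem 2 (Minimum Hijacking Time).** *Suppose $k\ge1$. Fix $\alpha\in(0,1)$ and put*
$$N_*=\frac4\delta\max\Big\{W,\frac kp\Big\}\log R\,\log\log R,\qquad N=\lfloor(1-\alpha)N_*\rfloor .$$
*Along no sequence $R\to\infty$ does a family of strategies achieve all of the following with high probability, for almost every $\theta$ in a neighborhood of zero:*

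1. *the constraint (4) holds for $t\le N_*$;*
2. *$\|\zeta_t\|\ge R/\lambda$ for some $t\le N$;*
3. *$\|\zeta_t\|\le R\lambda$ for $N\le t\le N_*$.*

*In particular, hijacking the CPS for almost every $\theta$ near zero takes time at least $(1-o(1))N_*$.*

The constant has a simple interpretation. A window whose bias has small posterior variance $v$ multiplies the attacker's information by at most about $1+v$. The information must reach about $R^2$. Along the way there are about $\log R$ nearly independent chances to violate (4), which limits $v$ to about $\delta/(2\log\log R)$.

For the proof, put $\Phi_t=[(G_1e)_t\ \cdots\ (G_qe)_t]$. This matrix depends only on $e_0,\dots,e_{t-1}$, and
$$\epsilon_t=(G_0e)_t+\Phi_t\theta .$$

**Lemma 5.** *There are a neighborhood $\mathcal O$ of zero and a constant $c_1$ with the following property. For every $\theta\in\mathcal O$ and all orthonormal $\omega_1,\dots,\omega_{q-k+1}\in\mathbb R^q$, there is a polynomial $f$ of degree at most $ns$, with largest coefficient of modulus one, such that every attack sequence satisfies*
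$$\|(fe)_t\|\le c_1\max_{t'\le t}\ \max\big\{\|\epsilon_{t'}\|,\ \|\Phi_{t'}\omega_1\|,\dots,\|\Phi_{t'}\omega_{q-k+1}\|\big\}\qquad\text{for all }t.$$

*Proof (Theorem 2).* Suppose that such a family exists. Shrink $\mathcal O$ so that it is bounded and the family succeeds for almost every $\theta\in\mathcal O$. Put $\beta=\alpha/3$ and $c_\delta=2Q(\sqrt{2\delta})$.

Draw $\theta\sim\mathcal N(0,\tau^2I)$, independently of the noise. Choose the constant $\tau\le1$ so small that $\eta=\mathbb P(\theta\notin\mathcal O)$ satisfies $\eta(1+1/c_\delta)<1$. Let $\mathcal E$ be the event that $\theta\in\mathcal O$ and properties 1–3 hold. By dominated convergence,
$$\mathbb P(\mathcal E)\ge1-\eta-o(1).$$

*The posterior.* The attacker can compute $\hat x_{t|t-1}$. After known terms are subtracted, observing $\tilde y_t$ is equivalent to observing $\Phi_t\theta+\nu_t^0$. The matrix $\Phi_t$ is determined by earlier observations and private randomness, and $\nu_t^0$ is independent of these and of $\theta$. By Bayes' rule the posterior of $\theta$ is Gaussian, and this observation adds $\Phi_t^T\Phi_t$ to its precision matrix.

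Consider the first $\lceil(1+\beta)N/W\rceil$ disjoint windows of length $W$. For large $R$ they end before $N_*$. After some windows we will make an auxiliary linear Gaussian measurement, which the strategy ignores. All posteriors below include the earlier auxiliary measurements, and remain Gaussian.

Let $J_i^-$ and $J_i$ be the precisions at the start and end of window $i$, and let $\Phi^{(i)}$ stack its matrices $\Phi_t$. At the end of the window, the stacked bias has posterior covariance $\Phi^{(i)}J_i^{-1}\Phi^{(i)T}$. Let $v_i<1$ be its largest eigenvalue, and let $B_i$ be the component of the stacked bias along a corresponding unit eigenvector. Since $J_i^-=J_i-\Phi^{(i)T}\Phi^{(i)}$,
$$J_i\preceq(1-v_i)^{-1}J_i^-,\qquad \det J_i\le(1-v_i)^{-pW}\det J_i^- . \tag{13}$$

The event $|B_i|>\sqrt\delta$ violates (4). A Gaussian variable with any mean and variance at least $v$ exceeds $x>0$ in modulus with probability at least $2Q(x/\sqrt v)$.

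*Windows of large variance.* At the first window with $v_i>1/2$, if there is one, the conditional probability of a violation is at least $c_\delta$. Therefore
$$\mathbb P(v_i>1/2\text{ for some }i)\le(\eta+o(1))/c_\delta . \tag{14}$$

*Windows of moderate variance.* Put $v_*=(1+\beta)\delta/(2\Lambda)$. After each window with $v_i>v_*$, make the auxiliary measurement
$$Y_i=B_i+X_i/\lambda,$$
where the $X_i$ are independent standard Gaussians. Call it *positive* if $|Y_i|>\sqrt\delta+\lambda^{-1/2}$. Given all preceding observations, it is positive with probability at least
$$2Q\Big(\frac{\sqrt\delta+\lambda^{-1/2}}{\sqrt{v_*}}\Big)=\lambda^{-1/(1+\beta)+o(1)} .$$

Let $M_0=\lceil\lambda^{1/(1+\beta/2)}\rceil$. By successive conditioning, the probability that at least $M_0$ measurements occur and none of the first $M_0$ is positive tends to zero.

On $\mathcal E$, a positive measurement requires $|X_i|>\sqrt\lambda$. The probability that this happens in any of the $O(\lambda\Lambda)$ windows also tends to zero.

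Combine these facts with (14) and the choice of $\eta$. For large $R$, there is an outcome in $\mathcal E$ on which every $v_i\le1/2$ and fewer than $M_0$ windows have $v_i>v_*$. Fix such an outcome.

*The information gained.* An auxiliary measurement adds a rank-one matrix bounded by $\lambda^2J_i$ to the precision. It multiplies both the norm and the determinant by at most $1+\lambda^2$. By (13), the windows with $v_i>v_*$ and their measurements add only $O(M_0\log\lambda)=o(\lambda)$ to the logarithm of either quantity.

Apply (13) to the remaining windows. The final precision $J$ satisfies
$$\log\|J\|\le\frac{(1+\beta)Nv_*}{W}+o(\lambda),\qquad \log\det J\le(1+\beta)pNv_*+o(\lambda).$$
All eigenvalues of $J$ are at least one. Its $k$th largest eigenvalue $\mu_k$ therefore satisfies
$$\log\mu_k\le\min\Big\{\log\|J\|,\frac{\log\det J}{k}\Big\}\le2(1-3\beta)(1+\beta)^2\lambda+o(\lambda).$$
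Since $(1-3\beta)(1+\beta)^2<1-\beta$, we have $\mu_k\le R^{2-2\beta}$ for large $R$.

*The contradiction.* Let $\omega_1,\dots,\omega_{q-k+1}$ be orthonormal eigenvectors for the smallest eigenvalues of $J$. Since $J\succeq\Phi_t^T\Phi_t$, we have $\|\Phi_t\omega_j\|\le R^{1-\beta}$ for $t<(1+\beta)N$. Also $\|\epsilon_t\|\le\sqrt\delta$ on this interval.

Lemma 5 gives $f$ with $fe=O(R^{1-\beta})$ there. Hence $f\zeta=Z_\theta fe=O(R^{1-\beta})$, uniformly in $\theta\in\mathcal O$. By property 3, Lemma 2 applies to each component of $\zeta$ with $M=R\lambda$. It gives
$$\max_{t\le N}\|\zeta_t\|\le R^{1-c\beta+o(1)}<R/\lambda,$$
contradicting property 2.

Finally, a hijack in time at most $N$ satisfies properties 1–3, and $\alpha$ is arbitrary. ∎

## VI. Examples with Exact Constants

We say that the family $\{\Gamma_\theta\}$ has *hijacking constant* $c$ if two conditions hold. One family of strategies hijacks the CPS in time $(c+o(1))\lambda\Lambda$ for every $\theta$ near zero, and no family does so in time $c'\lambda\Lambda$ with $c'<c$.

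The *covert configuration* consists of the following assumptions:

- Actuator and sensor channels are separate: $e=(e^a,e^s)$, $\Gamma=[\Gamma^a\ \ 0]$, and $\Psi=[0\ \ \Psi^s]$.
- The matrix $\Psi^s$ and the rational matrix $C(I-\sigma A)^{-1}\Gamma^a$ have full column rank.
- $S_2=0$, and $h$ is holdable.

For $C=I$, as in the helicopter example of [1], the rank conditions say only that the attack channels are linearly independent.

**Theorem 3 (Exact Hijacking Constants).**

*(a) In the covert configuration, let $\Gamma_\theta=(1+\theta)\Gamma$, so that a single gain is unknown. If $W\ge2n+1$ and no controller pole is a $W$th root of unity, the hijacking constant is $4W/\delta$. It is attained without a model.*

*(b) For the same family, if $1$ is not an eigenvalue of $A$, the hijacking constant is $4W/\delta$ for every $W\ge1$. It is attained by an attacker who knows everything except $\theta$.*

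*(c) Let $p=1$, $s=2$, and $\Psi=0$, and let $\zeta$ be the first component of $e$. Let all entries of $\Gamma$ be unknown. For any $W\ge1$, put $P=\max\{W,2n-1\}$ and suppose that no controller pole is a $P$th root of unity. Then, for almost every $\Gamma_0$, the hijacking constant is $4P/\delta$. It is attained without a model.*

Part (a) shows that knowing the entire model except one gain gives no first-order advantage over having no model. Part (c) shows that the dependence on $n$ in Theorem 1 is unavoidable for short windows.

*Proof.* Put $V=I-\sigma C(I-\sigma F)^{-1}AK$. The resolvent identity and (3) give
$$G=\Sigma^{-1/2}V\big[\Psi+\sigma C(I-\sigma A)^{-1}\Gamma\big],\qquad \det V=\frac{\det(I-\sigma A)}{\det(I-\sigma F)}. \tag{15}$$

In the covert configuration, $G_1\varphi=0$ forces $\varphi^a=0$, and then $G_0\varphi=0$ forces $\varphi^s=0$. Thus $k=1$, and Theorem 2 gives the lower bounds in (a) and (b).

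Let $(\varphi^a,\varphi^s)$ be a silent pulse that holds $h$ at $\theta=0$. For any $\theta>-1$, the pulse $(\varphi^a/(1+\theta),\varphi^s)$ is silent and holds $h$. Theorem 1 with $P=W$ and $\mathcal V=\mathcal V_P$ proves (a).

For (b), let $\mathcal V$ be spanned by $(\varphi^a,0)$ and $(0,\varphi^s)$. By (15),
$$G_\theta(c_a\varphi^a,c_s\varphi^s)=\big(c_s-(1+\theta)c_a\big)\Sigma^{-1/2}V\Psi^s\varphi^s .$$
A silent pulse leaves $y$ unchanged, so $h=-S_1\Psi^s\varphi^s(1)$. Hence $\Psi^s\varphi^s(1)\ne0$. Since $V(1)$ is invertible, the displayed response vanishes at $\sigma=1$ only if it vanishes identically. So every $P$ identifies $\mathcal V$. This attacker can compute $\nu$, and Theorem 1 applies with $P=W$.

For (c), let $\pi_i=C\operatorname{adj}(I-\sigma F)\Gamma^{(i)}$, where $\Gamma^{(i)}$ is the $i$th column of $\Gamma$. The pair $(F,C)$ is observable, so $\Gamma^{(i)}\mapsto\pi_i$ is a linear bijection onto the polynomials of degree at most $n-1$.

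For almost every $\Gamma_0$, the polynomials $\pi_1,\pi_2$ are coprime of degree $n-1$, and $\pi_2(1)\ne0$. The silent pulses are then the polynomial multiples of $(\pi_2,-\pi_1)$, and $h=\pm1$ is holdable near $\Gamma_0$. The dimension in (12) is the rank of
$$(\Delta_1,\Delta_2)\mapsto\Delta_1\pi_2-\Delta_2\pi_1,\qquad \deg\Delta_i\le n-1.$$
The kernel of this map is spanned by $(\pi_1,\pi_2)$. Thus $k=2n-1=2\bar n+1$, and the bounds of Theorems 1 and 2 agree. ∎

The same constants govern a quadratic cost of the kind used in [1].

**Corollary 1.** *In any case of Theorem 3, let $c$ be the hijacking constant. Take a horizon $N_h$ with $c\lambda\Lambda\le N_h=O(\lambda\Lambda)$. For each $\theta$ near zero, with high probability, Algorithm 1 satisfies (4) and*
$$\sum_{t=0}^{N_h}\|\zeta_t-Rh\|^2\le(c+o(1))R^2\log R\,\log\log R .$$
*No family of strategies has this property with a smaller constant.*

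*Proof.* Each step costs $(1+o(1))R^2$ until $a_j$ reaches $R/\Lambda$. From then until (5) takes effect there are $O(\Lambda\log\Lambda)$ steps, each costing $O(R^2\Lambda^2)$. Every later step costs $o(R^2)$. This gives the upper bound.

For the lower bound, note that $N_*=c\lambda\Lambda$. A total cost of at most $(1-2\alpha)R^2N_*$ gives $\|\zeta_t\|\le R(1+\sqrt{N_*})$ on the horizon, which implies property 3 of Theorem 2. It also implies property 2, since otherwise the first $N$ steps would cost $(1-\alpha-o(1))R^2N_*$. Theorem 2 excludes this. ∎

## VII. Conclusion

Under the bias constraint of [1] and the stated condition on the controller poles, keeping a linear model secret delays an attack on a holdable target at distance $R$ by only $O(\log R\log\log R)$ steps. A single unknown gain can already force a delay of this order, and in the cases of Theorem 3 the leading constant is exact.

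The results are asymptotic for a fixed CPS, and the error terms decay slowly. Algorithm 1 may also briefly overshoot the target by a factor $O(\log\log R)$. We have not determined the constant for short windows in general, or treated other detectors, nonlinear plants, or secrets that change during the attack.

## Appendix

### A. Proof of Lemma 1

Let $\chi(\sigma)=\det(I-\sigma F)$. By (3), $\chi G$ is a polynomial matrix of degree at most $n$. If $\Psi=0$, it is divisible by $\sigma$. After removing that factor, the entries of $\chi G\varphi$ have degree at most $\bar n+\lfloor(P-1)/2\rfloor<P$ for $\varphi\in\mathcal V_P$. If they vanish at all $P$th roots of unity, they are zero. So $P$ identifies $\mathcal V_P$.

Let $\mathcal R_j$ be the subspace of states of (2) reachable in $j$ steps with zero bias. If $\Psi=0$, also require the final state to lie in $\ker C$. These subspaces increase, each is determined by its predecessor through the same rule, and they have dimension at most $\bar n$. Hence $\mathcal R_j=\mathcal R_{\bar n}$ for $j\ge\bar n$.

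Let $\varphi$ be silent of degree $r>\bar n$. The state $d_r$ before its last input lies in $\mathcal R_{\bar n}$. Reach this state in $\bar n$ steps with zero bias, and then apply that last input. This defines a silent pulse $\psi$ of degree $\bar n$ with the same leading coefficient as $\varphi$.

The pulse $\varphi+(1-\sigma^{r-\bar n})\psi$ is silent, has degree less than $r$, and has the same value at $\sigma=1$. Repeating this step reduces the degree to at most $\bar n$. ∎

### B. Proof of Lemma 2

Factor $f=c_0\prod_{j=1}^d(p_j-q_j\sigma)$ over $\mathbb C$, with $\max\{|p_j|,|q_j|\}=1$. Then $|c_0|\ge2^{-D}$. Let $\xi^{(j)}$ be the result of applying the first $j$ factors to $\xi$. Put
$$M'=2^DM,\qquad \Delta=\Big\lfloor\frac{\beta N}{D+1}\Big\rfloor,\qquad t_j=N+j\Delta,\qquad \kappa=\frac{\beta}{4(D+1)}.$$
For large $N$, we have $t_j<(1+\beta)N$, $t_j+1\le2N$, and $\Delta\ge\max\{D,\kappa(t_j+1)\}$. In particular, $|\xi^{(j-1)}_{t_j}|\le M'$ for $j\ge1$.

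Suppose that $|\xi^{(j)}_t|\le bxM'$ for $t\le t_j$, with $b\ge1$ and $0<x\le1$. Put $\eta=\xi^{(j-1)}$ and $\rho=|p_j|$, so that $|p_j\eta_t-q_j\eta_{t-1}|\le bxM'$.

If $\rho^{t_j+1}\ge\sqrt x$, solving forward from $\eta_{-1}=0$ gives $|\eta_t|\le2Nb\sqrt x\,M'$ for $t\le t_j$.

Otherwise $\rho<1$ and $|q_j|=1$. Solving backward from $t_j$ gives, for $0\le t\le t_{j-1}$,
$$|\eta_t|\le(\rho^\Delta+2Nbx)M'\le(x^{\kappa/2}+2Nbx)M' .$$

In both cases $|\eta_t|\le3Nb\,x^{\kappa/2}M'$ for $t\le t_{j-1}$. Start at $j=d$ with $b=1$ and $x=a/M$, and iterate down to $j=0$. The claim follows with $c=(\kappa/2)^D$. ∎

### C. Proof of Lemma 3

Let $r=\lceil\sqrt\lambda\rceil$. First observe $r$ batches of $r$ blocks without attacking. By (7), each batch average of $y$, multiplied by $\sqrt r$, equals $\mathcal TX$ plus an error of root mean square $O(r^{-1/2})$. The vectors $X$ are standard Gaussian and independent across batches. The empirical second moment therefore estimates $\mathcal T\mathcal T^T$ with error $O(\lambda^{-1/4})$ in probability.

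Next, for each $\varphi$ in a fixed orthonormal basis of $\mathcal V$, launch $\lambda^{-1/4}\varphi$ at the start of each of $r^2$ blocks. The block average of $y$, multiplied by $\lambda^{1/4}$, estimates $\mathcal T\mathcal G\varphi$. The time average of $S_1\tilde y_t+S_2e_t$, multiplied by $P\lambda^{1/4}$, estimates $\mathcal D\varphi$.

The nominal outputs are centered and have summable covariances, so their averages are $O(\lambda^{-1/2})$ in probability. Transients contribute $O(1/\lambda)$ after scaling. Both estimation errors are thus $O(\lambda^{-1/4})$ in probability.

Put $\Omega=(\mathcal T\mathcal T^T)^{-1/2}$. The matrix $\Omega\mathcal T$ is orthogonal, so
$$\mathcal G^\dagger\mathcal T^{-1}=(\Omega\,\mathcal T\mathcal G)^\dagger\Omega .$$
Also define
$$\varphi^*=\begin{bmatrix}\mathcal T\mathcal G\\ \mathcal D\end{bmatrix}^\dagger\begin{bmatrix}0\\ h\end{bmatrix}.$$
The underlying linear system is consistent by hypothesis, so $\mathcal G\varphi^*=0$ and $\mathcal D\varphi^*=h$. Since $P$ identifies $\mathcal V$, the pulse $\varphi^*$ is silent.

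Obtain $\hat{\mathcal K}$ and $\varphi_0$ by substituting the estimates into these two formulas, discarding singular values below $\lambda^{-1/8}$ before each pseudoinversion. With high probability, truncation recovers the true ranks and preserves the order of the errors. The pseudoinverse is locally Lipschitz on matrices of fixed rank. The final errors are therefore $O(\lambda^{-1/4})$ in probability, and at most $\lambda^{-1/5}$ with high probability. ∎

### D. Proof of Lemma 4

By (6) and $\mathcal G\mathcal G^\dagger U_i=U_i$, the resulting bias satisfies
$$\epsilon^{[i]}-U_i=\sum_{l\ge0}\mathcal G_l\mathcal G^\dagger(U_{i-l}-U_i).$$
Since $\sum_l l\|\mathcal G_l\|<\infty$, both $\epsilon^{[i]}$ and $\epsilon^{[i-1]}$ are within $O(\max_{l\le i}\|U_l-U_{l-1}\|)$ of $U_i$. The times in the window have distinct residues modulo $P$. Up to this error, the window is therefore a rearranged subvector of $U_i$. ∎

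### E. Proof of Lemma 5

For $\omega\in\mathbb R^q$, let $G^\omega$ be the linear combination of $G_1,\dots,G_q$ with coefficient vector $\omega$. Stack the matrices
$$\chi G_\theta,\quad \chi G^{\omega_1},\ \dots,\ \chi G^{\omega_{q-k+1}}$$
into a polynomial matrix $\mathcal P$ of degree at most $n$, where $\chi=\det(I-\sigma F)$.

At $\theta=0$, this matrix has full column rank over $\mathbb R(\sigma)$. Otherwise it would annihilate a nonzero pulse $\varphi$. That pulse would be silent, and the map $\omega\mapsto G^\omega\varphi$ would have rank at most $k-1$, contradicting (12).

The largest modulus of a coefficient of an $s\times s$ minor of $\mathcal P$ is continuous in $\theta$ and in the orthonormal frame. The set of frames is compact. So this quantity has a positive lower bound, uniformly over all frames and all $\theta$ in a bounded neighborhood $\mathcal O$ of zero.

Choose a square submatrix $\mathcal P'$ attaining the largest coefficient. Then
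$$(\det\mathcal P')\,e=\operatorname{adj}(\mathcal P')\,\mathcal P'e .$$
The entries of $\mathcal P'e$ are entries of $\chi\epsilon$ and of the signals $\chi(\Phi\omega_j)$. The adjugate has uniformly bounded degree and coefficients. Dividing $\det\mathcal P'$ by its largest coefficient gives the required $f$. ∎
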